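# When Does Retention Pay? Sharp Conditions for Transfer Beyond Quadratic Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lanzillotta et al. (2026) gave a sufficient condition under which training on all past tasks has lower real-time error than restarting on each task. Their theorem concerns quadratic losses, holds to leading order in the step size, and derives its rates in three model environments. We prove a two-sided version for constant step-size SGD on any smooth losses whose updates contract at large distances. This covers strongly convex tasks and, with injected noise, a class of non-convex tasks. For every task sequence, the Transient Error of joint training is at most of the order of the environment's Growth Rate divided by the total number of updates, and this rate is optimal. In every environment of polynomial growth, we obtain conditions for positive and for negative transfer that match up to a factor $1+O(1/k)$ at task $k$. We also show that the growth exponent imposes a ceiling on the Critical Task Duration, and we compute the exact threshold for drifting least-squares tasks.

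## 1 Introduction

A continual learner that replays its whole history begins each task with a trained model, but converges to a compromise between tasks. A learner that restarts avoids the compromise and pays to learn again. Which of the two performs better in real time depends on both the environment and the optimizer.

Lanzillotta et al. (2026) study this question under the Average Lifelong Error of Kumar et al. (2025). They call the two agents *Joint-Task Learning* (JTL) and *Independent-Task Learning* (ITL). They split the advantage of JTL into a stationary gap, the *Instability* $\mathcal I^k$, and two *Transient Errors* $\delta^k$. For task solutions whose squared norm grows like $\psi(k)$, their main theorem (Section 4.3 there) states that
$$
\mathcal I^k\in\Theta(\psi(k)),\qquad \delta^k_{\rm ITL}\in\Theta(\psi(k)/N_k),\qquad \delta^k_{\rm JTL}\in O(\psi(k)/k^2+\psi'(k)),
$$
where $N_k$ is the task duration. A sufficient condition for positive transfer follows.

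Their argument uses closed forms for quadratic losses with commuting Hessians and small steps. The lower bound on $\mathcal I^k$ and the $\psi'$ term are derived for i.i.d. tasks, random walks and constant-velocity drift. The authors leave non-quadratic losses open. We replace the closed forms by a direct comparison of Markov kernels, which removes these restrictions.

**Contributions.**

1. We bound all three quantities for non-quadratic and non-convex losses, state-dependent gradient noise, finite step sizes and arbitrary task sequences. The sufficient condition gains a matching converse (Theorem 3).
2. We show that the JTL rate is optimal at every growth exponent. Its leading term is absent from the earlier closed form (Proposition 4).
3. We identify the lifetime Instability and deduce a ceiling on the Critical Task Duration in every environment with a given growth exponent (Theorems 5 and 6). For quadratic tasks, small steps and growth up to linear drift, the ceiling is attained to within 2%.
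4. We find the exact asymptotic transfer threshold for least squares, including fractional Brownian drift (Theorem 7).

## 2 Background & Setup

We write $|\cdot|$ for the Euclidean norm and $\|X\|=(\mathbb E|X|^2)^{1/2}$.

### 2.1 JTL and ITL processes

Task $j$ has a data distribution $\mathcal P^j$, a differentiable loss $\mathcal L^j$ on $\mathbb R^d$ with minimizer $\theta_\star^j$, and a deterministic duration $N_j$. Its excess loss is $f_j=\mathcal L^j-\mathcal L^j(\theta_\star^j)$. A sample $o\sim\mathcal P^j$ gives a stochastic gradient $g(\theta,o)$ with mean $\nabla f_j(\theta)$. Put $b_k=\sum_{j\le k}N_j$ and $w_j^k=N_j/b_k$.

Both agents use the update
$$
\theta_{t+1}=T(\theta_t)+\eta sZ_t,\qquad T(\theta)=\theta-\eta\hat g(\theta). \tag{1}
$$
Here $\hat g$ averages $g$ over a fresh batch of $B$ independent samples, and the $Z_t$ are independent standard Gaussian vectors. Plain SGD is the case $s=0$.

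During task $k$, ITL restarts from a fixed law $Q_{\rm init}$ with finite second moment and samples from $\mathcal P^k$. JTL starts from $Q_{\rm init}$ once, never resets, and samples from $\mathcal D^k=\sum_{j\le k}w_j^k\mathcal P^j$.

### 2.2 Transfer Efficiency

We use the definitions of Lanzillotta et al. For an agent $\mathcal A$, let $Q_n^{\mathcal A}$ be its parameter law after $n$ steps of task $k$, given the task sequence. Let $Q_\infty^{\mathcal A}$ be the corresponding stationary law, and write $Qf=\int f\,dQ$. Then
$$
\mathcal I^k=Q_\infty^{\rm JTL}f_k-Q_\infty^{\rm ITL}f_k,\qquad
\delta^k_{\mathcal A}=\frac1{N_k}\sum_{n=0}^{N_k-1}\big(Q_n^{\mathcal A}f_k-Q_\infty^{\mathcal A}f_k\big).
$$
The *Transfer Efficiency* is the average loss of ITL on task $k$ minus that of JTL:
$$
\mathrm{TE}^k=\delta^k_{\rm ITL}-\delta^k_{\rm JTL}-\mathcal I^k. \tag{2}
$$
The *Critical Task Duration* is the duration beyond which transfer is negative.

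The task sequence, or *environment*, may be random, with arbitrary dependence between tasks. It does not react to the learner. We set
$$
\psi(k)=1+\max_{j\le k}\mathbb E|\theta_\star^j|^2<\infty .
$$
This has the order of their Growth Rate whenever that rate exists.

### 2.3 Assumptions

Both assumptions hold for every realization of the environment, with fixed constants.

**Assumption 1 (Smoothness).** For every $j$ and $o\sim\mathcal P^j$,
$$
\|g(\theta,o)-g(\theta',o)\|\le L|\theta-\theta'|,\qquad \|g(\theta_\star^j,o)\|\le\sigma .
$$

**Assumption 2 (Contraction at Large Distances).** There are $\mu\in(0,1/\eta)$ and $D\ge0$ such that, for a common batch drawn from any mixture of tasks,
$$
\|T(\theta)-T(\theta')\|\le(1-\eta\mu)|\theta-\theta'|+\eta D .
$$
If $D>0$, then $s>0$.

Three families satisfy these assumptions.

- **Quadratic tasks.** Take additive noise of bounded variance and arbitrary, possibly non-commuting, Hessians with spectrum in $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$. Every $\eta<2/\lambda_{\max}$ is allowed, with $D=0$. For $\eta<1/\lambda_{\max}$ one can take $\mu=\lambda_{\min}$.
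- **Strongly convex tasks.** If Assumption 1 holds, the $f_j$ are $\lambda$-strongly convex and $\eta\le\lambda/L^2$, one can take $D=0$ and $\mu=\lambda/2$. Examples are regularized logistic regression and least squares with sampled Gaussian inputs.
- **Non-convex tasks.** Add to these sample losses any terms with uniformly Lipschitz gradients bounded by $G$, and take $s>0$. Then $D=2G$. One example is a one-hidden-layer tanh network with fixed output weights, bounded data and weight decay.

**Constants.** The positive constants $c,C$ depend only on $\mu,L,\sigma,D,s,d$ and $Q_{\rm init}$. The constants $c_\eta,C_\eta$ may also depend on $\eta$ and $B$. None depends on $k$, on the durations or on the task sequence.

## 3 Transfer Beyond Quadratic Losses

### 3.1 Asymptotic Conditions for Positive and Negative Transfer

Let
$$
M_k=\sum_{j\le k}w_j^k\,|\theta_\star^j-\theta_\star^k|^2
$$
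be the mean squared distance from the current task to the replayed ones.

**Theorem 3 (Asymptotic Behavior of Transfer).** *Under Assumptions 1 and 2, the following hold for every environment, all durations and every $k$.*

*(a) $\mathbb E|\delta^k_{\rm JTL}|\le C_\eta\,\psi(k)/b_k$. If $D=0$, the bound is $C\psi(k)/(\eta b_k)$.*

*(b) For every realization, $c_\eta M_k-C\le\mathcal I^k\le C(1+M_k)$.*

*(c) For every realization, $c|\theta_\star^k|^2-C_\eta\le N_k\,\delta^k_{\rm ITL}\le C_\eta(1+|\theta_\star^k|^2)$.*

*(d) Suppose that $N_k\equiv N$ and $\mathbb E|\theta_\star^k|^2\in\Theta(k^\alpha)$ with $\alpha>0$. Then, as $k\to\infty$ and uniformly in $N$,*
$$
\mathbb E\mathcal I^k\in\Theta(\psi(k)),\qquad
\mathbb E\delta^k_{\rm ITL}\in\Theta\Big(\frac{\psi(k)}N\Big),\qquad
\mathbb E|\delta^k_{\rm JTL}|\in O\Big(\frac{\psi(k)}{kN}\Big).
$$
*Moreover, there are $A$ and $k_0$, independent of $N$, such that for $k\ge k_0$*
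$$
\mathbb E\mathcal I^k<\Big(1-\frac Ak\Big)\mathbb E\delta^k_{\rm ITL}\ \Longrightarrow\ \mathbb E\,\mathrm{TE}^k>0,
\qquad
\mathbb E\mathcal I^k>\Big(1+\frac Ak\Big)\mathbb E\delta^k_{\rm ITL}\ \Longrightarrow\ \mathbb E\,\mathrm{TE}^k<0 .
$$

All proofs are in Appendix A. Part (a) needs no similarity between consecutive tasks. However different a new task is, it replaces only a fraction $N_k/b_k$ of the replay distribution.

Part (b) holds even when the current solution coincides with the joint minimizer. In that case replay still produces gradient noise of variance at least of order $M_k/B$ once $M_k$ is large. This is why the lower bound in (d) holds at every late task, whatever the shape of the trajectory.

The next result shows that (a) is optimal. From now on, let $\omega_\alpha=\big(\frac{\alpha}{\alpha+2}\big)^2$.

**Proposition 4 (Optimality of the JTL Rate).** *Let $d=1$, $s=0$, $\theta_0=0$, and $g(\theta,o)=\theta-\theta_\star^j$ on task $j$. Fix $\eta\in(0,1)$ and $N_k\equiv N$.*

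*(a) If $\theta_\star^k=k^{\alpha/2}$ with $\alpha>0$, then*
$$
\delta^k_{\rm JTL}\sim\omega_\alpha\Big(1-\frac{\eta\alpha}{2B(2-\eta)^2(1+\alpha)}\Big)\frac{k^\alpha}{\eta kN}.
$$
*The factor in parentheses exceeds $1/2$.*

*(b) If the $\theta_\star^k$ are independent uniform signs, then*
$$
\mathbb E\delta^k_{\rm JTL}=\frac{1-(1-\eta)^N}{\eta kN}+O(k^{-2}).
$$

The leading term is linear in the lag of the JTL mean behind the joint minimizer. It arises because the gradient of the current task does not vanish at that minimizer. The Transient Potential Law of Lanzillotta et al. keeps only the quadratic and covariance terms.

In case (a), the omitted term has the same order in $k$ as their $\psi'$ term, but it has the opposite sign and is larger by a factor of order $B/\eta$. In case (b), the true order is $1/k$, whereas $\psi/k^2+\psi'=k^{-2}$. Their appendix does allow order $1/k$ in this regime, but attributes it to the covariance.

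### 3.2 A Ceiling on the Critical Task Duration

Theorem 3 compares two properties of the learner. We now bound the outcome through the environment. Define the *Task Conflict*
$$
\mathcal C_K=\min_\theta\frac1K\sum_{j\le K}f_j(\theta),
$$
which depends neither on the optimizer nor on the order of the tasks.

**Theorem 5 (Lifetime Instability).** *Under Assumptions 1 and 2, with equal durations,*
$$
\Big|\frac1K\sum_{k\le K}\mathbb E\mathcal I^k-\mathbb E\,\mathcal C_K\Big|
\le C\Big(\sqrt{\frac\eta B}+\frac1{\sqrt{\psi(K)}}+\frac{\log(eK)}K\Big)\psi(K).
$$
*If the $f_j$ are quadratic, the lower bound on the average Instability holds without the term $\sqrt{\eta/B}$.*

Solutions that move away from the origin cannot all stay near one point. Growth therefore forces conflict, and conflict limits the durations at which retention helps.

**Theorem 6 (Universal Ceiling).** *Under Assumptions 1 and 2, let $N_k\equiv N$ and $\mathbb E|\theta_\star^k|^2\sim\kappa k^\alpha$ with $\kappa,\alpha>0$. Put $\Psi_K=\kappa K^\alpha/(\alpha+1)$. Then, as $K\to\infty$ and uniformly in $N$,*
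$$
\frac1{K\Psi_K}\sum_{k\le K}\mathbb E\,\mathrm{TE}^k\le\frac{1+C\eta}{2\eta N}-\frac{\mu\omega_\alpha}2+C(1+\alpha)\sqrt{\frac\eta B}+o(1).
$$
*For quadratic $f_j$, the right side improves to $\frac{1+C\eta}{4\eta N}-\frac{\mu\omega_\alpha}2+o(1)$. In that case lifetime transfer is eventually negative whenever*
$$
N>\frac{1+C\eta}{2\eta\mu}\Big(1+\frac2\alpha\Big)^2. \tag{3}
$$

For general losses and small $\eta$, the ceiling is twice (3), up to a factor $1+O(\sqrt\eta)$. As an example, for quadratic tasks with diffusive growth ($\alpha=1$), no environment supports positive lifetime transfer beyond about $4.5/(\eta\mu)$ steps per task.

## 4 The Exact Threshold in Drift Models

Suppose that on task $j$
$$
g(\theta,o)=\hat H(\theta-\theta_\star^j)+\xi .
$$
The pair $(\hat H,\xi)$ has the same fixed law on every task, $\hat H$ is symmetric with mean $H$, and $\mathbb E[\xi\mid\hat H]=0$. Additive noise is the case $\hat H=H$, and sampled inputs give $\hat H=xx^\top$. Write $v^{\otimes2}=vv^\top$ and $\bar\theta_k=\frac1k\sum_{j\le k}\theta_\star^j$, and define
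$$
\mathcal M(X)=\mathbb E[\hat HX\hat H],\qquad
\mathcal T(X)=(I-\eta H)X(I-\eta H)+\frac{\eta^2}B\big(\mathcal M(X)-HXH\big).
$$

**Theorem 7 (Exact Transfer Threshold).** *In this model, let Assumptions 1 and 2 hold and let $N_k\equiv N$. Suppose that, for some $\alpha>0$,*
$$
k^{-\alpha}\,\mathbb E(\theta_\star^k)^{\otimes2}\to\Sigma\ne0,\qquad
k^{-\alpha}\,\mathbb E(\theta_\star^k-\bar\theta_k)^{\otimes2}\to\Lambda .
$$
*Then $2k^{-\alpha}\,\mathbb E\,\mathrm{TE}^k\to\Xi(N)$ uniformly in $N$, where*
$$
\Xi(N)=\frac1N\sum_{n=0}^{N-1}\operatorname{Tr}\big(H\mathcal T^n\Sigma\big)-\operatorname{Tr}(H\Lambda)-\frac{\eta^2}{B(\alpha+1)}\operatorname{Tr}\big(H(\mathrm{Id}-\mathcal T)^{-1}\mathcal M\Lambda\big).
$$
*The hypotheses on the environment hold in the following cases.*

*(a) Stationary increments. If $\theta_\star^0=0$, $\mathbb E(\theta_\star^i-\theta_\star^j)^{\otimes2}=\Gamma(|i-j|)$ and $k^{-\alpha}\Gamma(k)\to\Sigma$, then $\Lambda=\Sigma/(\alpha+2)$.*

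*(b) Radial drift. If $\theta_\star^k=k^{\alpha/2}(\sqrt p+\sqrt{1-p}\,\epsilon_k)v$, with $p\in[0,1]$ and independent uniform signs $\epsilon_k$, then $\Sigma=v^{\otimes2}$ and $\Lambda=(p\,\omega_\alpha+1-p)\Sigma$.*

**Continuous drift.** Case (a) includes random walks, linear drift, and fractional Brownian motion with Hurst index $\alpha/2$. For $\hat H=H$, in an eigenbasis of $H$ with eigenvalues $\lambda_i$,
$$
\Xi(N)=\sum_i\lambda_i\Sigma_{ii}\left[\frac{1-(1-\eta\lambda_i)^{2N}}{N\eta\lambda_i(2-\eta\lambda_i)}-\frac1{\alpha+2}\Big(1+\frac{\eta\lambda_i}{(\alpha+1)B(2-\eta\lambda_i)}\Big)\right]. \tag{4}
$$
This is strictly decreasing in $N$ and has a negative limit. It therefore changes sign at most once, and that sign change is the asymptotic Critical Task Duration.

For $\alpha=1$, the condition of Lanzillotta et al. reads
$$
N<\frac{3\gamma_{\min}\operatorname{Tr}\Sigma}{2\eta\operatorname{Tr}(H\Sigma)},\qquad \gamma_{\min}=1-(1-\eta\lambda_{\min})^{2N}\le2N\eta\lambda_{\min}.
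$$
No $N$ satisfies it once $\operatorname{Tr}(H\Sigma)\ge3\lambda_{\min}\operatorname{Tr}\Sigma$. This happens for $H=\operatorname{diag}(1,10)$ and $\Sigma=I$. There, (4) shows that transfer is positive up to $N\approx0.17/\eta$ for small $\eta$.

**The ceiling is nearly attained.** Take case (b) with $d=1$, $\hat H=\mu=1$ and $p=1$. As $\eta\to0$ with $2\eta N\to z$, we have $\Xi(N)/\Sigma\to(1-e^{-z})/z-\omega_\alpha$. The positive root $z_\alpha$ satisfies
$$
z_\alpha=(1+2/\alpha)^2(1-e^{-z_\alpha}).
$$
This environment thus reaches the fraction $1-e^{-z_\alpha}$ of the ceiling (3). For $\alpha\le2$ we have $z_\alpha>3.92$, so the fraction exceeds $0.98$. It tends to $1$ as $\alpha\to0$.

**Growth alone never guarantees transfer.** The same example with $p=0$ has the same Growth Rate, but $\Xi(N)<0$ for every $N\ge1$.

## 5 Literature Review

**Continual Learning.** The closest work is Lanzillotta et al. (2026), from whom we take the question, the definitions and the decomposition (2). They extend their closed forms to non-commuting and rank-deficient Hessians, still for quadratic losses. Demidovich and Richtárik (2026) study window length and optimization effort in drifting regression, and Cutler et al. (2023) bound the tracking error of SGD under drift. Those works do not compare full replay with resets.

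**Stochastic Optimization and Markov Chains.** Dieuleveut et al. (2020) analyze constant-step SGD through its stationary law. Comparing a slowly varying chain with a frozen one is classical (Benveniste et al., 1990). Rudolf and Schweizer (2018) give Wasserstein perturbation bounds, which Zhu et al. (2023) apply to SGD on neighboring datasets. The proof of Theorem 3(a) adapts this method to a growing mixture and an unbounded loss. Lemma 9 is a standard tool, proved here for completeness. It combines reflection coupling (Eberle and Majka, 2019; Li et al., 2023) with the argument of Hairer and Mattingly (2011).

**Online Learning.** Theorem 5 uses the comparison between following the leader and being the leader (Kalai and Vempala, 2005). The ITL bound in Theorem 6 is the usual squared-distance argument for gradient descent.

## 6 Discussion and Conclusion

The competition between Instability and the cost of restarting decides transfer well beyond quadratic tasks. Under polynomial growth, the JTL Transient shifts this balance by a relative amount $O(1/k)$ at every task duration. The growth exponent limits how long a task can last before retention hurts, and the shape of the trajectory determines where below that limit the threshold lies.

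**Limitations.**

*Curvature.* Assumption 2 cannot simply be dropped. Start plain SGD at $0$, present $k-1$ tasks with $g\equiv0$, and then one with $g=\theta-1$. JTL stays at $0$ throughout task $k$ with probability at least $1-BN/k$, so $\delta^k_{\rm JTL}\ge\frac12(1-BN/k)$.

*Non-convex tasks.* For $D>0$, our constants $C_\eta$ are exponential in $D^2/(\mu\eta s)^2+1/(\eta\mu)$. General deep networks are not covered.

*Bounded environments.* Theorem 3(a)–(c) applies to them, but the lower bounds in (d) need growth. Identical tasks, for instance, have zero Instability.

# Appendix

## A Theoretical Proofs

**Roadmap.** Section A.1 establishes moment and coupling estimates. Section A.2 proves Theorem 3, Section A.3 proves Proposition 4, Section A.4 proves Theorems 5 and 6, and Section A.5 proves Theorem 7. Throughout, $q=1-\eta\mu$, and we use $\eta<1/\mu$ and $\psi\ge1$ freely.

### A.1 Moments and Convergence

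Apply Jensen's inequality to Assumption 2 for a single task, and take the inner product with $\theta-\theta'$. This gives
$$
\langle\nabla f_j(\theta)-\nabla f_j(\theta'),\theta-\theta'\rangle\ge\mu|\theta-\theta'|^2-D|\theta-\theta'|. \tag{5}
$$
By Assumption 1, $\nabla f_j$ is $L$-Lipschitz. Put $r=|\theta-\theta_\star^j|$ and $r'=|\theta'-\theta_\star^j|$. Using $\nabla f_j(\theta_\star^j)=0$ and integrating along segments,
$$
\tfrac\mu2r^2-Dr\le f_j(\theta)\le\tfrac L2r^2,\qquad|\nabla f_j(\theta)|\ge\mu r-D,\qquad\|g(\theta,o)\|\le Lr+\sigma, \tag{6}
$$
$$
|f_j(\theta)-f_j(\theta')|\le\tfrac L2|\theta-\theta'|(r+r'). \tag{7}
$$
In particular, $f_j(\theta)\ge\frac\mu4r^2-D^2/\mu$.

**Lemma 8 (Moments).** *Let $z$ be a point, possibly depending on the environment. Run (1) with any sequence of mixtures $\sum_jp_j\mathcal P^j$ whose deterministic weights satisfy $\sum_jp_j\mathbb E|\theta_\star^j-z|^2\le G^2$. Then*
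$$
\|\theta_n-z\|\le q^n\|\theta_0-z\|+C(1+G).
$$

*Proof.* Write
$$
\theta_{n+1}-z=[T(\theta_n)-T(z)]-\eta\hat g(z)+\eta sZ_n. \tag{8}
$$
Minkowski's inequality, Assumption 2 and (6) give
$$
\|\theta_{n+1}-z\|\le q\|\theta_n-z\|+\eta(D+\sigma+LG+s\sqrt d).
$$
Iterating this bound proves the claim. ∎

**Lemma 9 (Coupling).** *There are $\rho\in(0,1)$ and $a\ge0$, depending only on $\eta,\mu,D,s$, with the following property. For any fixed mixture, two copies of (1) started at $\theta,\theta'$ can be coupled so that*
$$
\|\theta_n-\theta_n'\|\le\rho^n(|\theta-\theta'|+a).
$$
*If $D=0$, one can take $\rho=q$ and $a=0$.*

*Proof.* If $D=0$, use the same batches and the same noise for both copies.

Let $D>0$. Use the same batch, and put $m=T(\theta)$, $m'=T(\theta')$ and $r=|m-m'|$. Let $\varphi,\varphi'$ be the Gaussian densities with these means and covariance $\eta^2s^2I$. Draw $\theta_1=m+\eta sZ$. With probability $\min\{1,\varphi'(\theta_1)/\varphi(\theta_1)\}$, set $\theta_1'=\theta_1$. Otherwise, let $\theta_1'$ be the reflection of $\theta_1$ in the hyperplane that bisects $[m,m']$.

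The reflection exchanges $\varphi$ and $\varphi'$, so $\theta_1'$ has density $\min(\varphi,\varphi')+(\varphi'-\varphi)_+=\varphi'$. Given the batch, the copies meet with probability $2\Phi(-r/(2\eta s))$, where $\Phi$ is the standard normal distribution function. When they do not meet, their distance is $|r+2\eta s\langle Z,e\rangle|$ with $e=(m-m')/r$. Their mean squared distance is therefore at most $r^2+4\eta^2s^2$.

Let $\Delta_n=|\theta_n-\theta_n'|$. By convexity of the square,
$$
\mathbb Er^2\le(q\Delta_0+\eta D)^2\le q\Delta_0^2+\eta D^2/\mu. \tag{9}
$$
Hence $\mathbb E\Delta_1^2\le q\Delta_0^2+\beta$, where $\beta=\eta D^2/\mu+4\eta^2s^2$. Define
$$
R=\frac{2\beta}{1-q},\qquad p=\Phi\Big(-\frac{\sqrt{2R}}{2\eta s}\Big),\qquad a^2=\frac{2\beta}p,\qquad V_n=\Delta_n^2+a^2\mathbf 1\{\Delta_n>0\}.
$$

- If $0<\Delta_0^2\le R$, then $\mathbb Er^2\le R$. So $r^2\le2R$ with probability at least $1/2$, and the copies meet with probability at least $p$. Thus $\mathbb EV_1\le q\Delta_0^2+(1-p/2)a^2$.
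- If $\Delta_0^2>R$, then $\mathbb EV_1\le V_0-\frac{1-q}2\Delta_0^2\le\big(1-\frac\beta{R+a^2}\big)V_0$.
- If $\Delta_0=0$, the copies stay together.

In every case $\mathbb EV_1\le\rho^2V_0$, with $\rho^2=\max\{q,\,1-p/2,\,1-\beta/(R+a^2)\}$. Iterating gives the claim. ∎

**Stationary laws.** Fix the environment and a mixture. By Lemma 9, the laws of successive iterates form a Cauchy sequence in the Wasserstein distance $W_2$. Laws with finite second moment form a complete space under $W_2$ (Villani, 2009, Theorem 6.18), so a limit exists, and by Lemma 9 it does not depend on the start. Using common batches and noise shows that the kernel is $W_2$-Lipschitz, so the limit is stationary.

Apply Lemma 8 to a stationary start, let $n\to\infty$, and then average over the environment. Every stationary law thus satisfies $\|\theta-z\|\le C(1+G)$. Taking $z=\theta_\star^k$ gives
$$
0\le Q_\infty^{\rm ITL}f_k\le C. \tag{10}
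$$
Taking $z=0$ shows that all JTL iterates and stationary laws up to task $k$ satisfy $\|\theta\|\le C\sqrt{\psi(k)}$.

**Sensitivity to the starting point.** Let $P$ be the kernel of a deterministic mixture of the first $k$ tasks, and let $h_n=P^nf_k$. Suppose that $\|X\|,\|X'\|\le C\sqrt{\psi(k)}$. Run the coupling from $X,X'$, and apply (7), Cauchy–Schwarz and Lemma 8 with $z=0$. This yields
$$
\mathbb E|h_n(X)-h_n(X')|\le C\rho^n\sqrt{\psi(k)}\,\big(\|X-X'\|+a\big). \tag{11}
$$

### A.2 Proof of Theorem 3

**Part (a).** Abbreviate $\psi=\psi(k)$ and $\tau=1/(1-\rho)$. Let $P_j$ be the JTL kernel of task $j$, which is used at the steps $b_{j-1}\le u<b_j$, and let $j(u)$ be the task at step $u$. Let $\nu_u$ be the law of the JTL iterate $\theta_u$ given the environment. Put $h_n=P_k^nf_k$.

*Step 1: freezing the kernel.* For $t$ in task $k$, telescoping $\nu_uP_k^{t-u}f_k$ over $u$ gives
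$$
\nu_tf_k-Q_\infty^{\rm JTL}f_k=(\nu_0-Q_\infty^{\rm JTL})h_t+\sum_{u<b_{k-1}}\nu_u(P_{j(u)}-P_k)h_{t-1-u}. \tag{12}
$$
By (11), the first term has expected absolute value at most $C(1+a)\rho^t\psi$. Since $\rho^t$ decreases, its average over task $k$ is at most its average over $0\le t<b_k$, which is at most $\tau/b_k$.

*Step 2: changing one sample at a time.* For $j=j(u)<k$, write
$$
\mathcal D^k=(1-\varepsilon)\mathcal D^j+\varepsilon\mathcal D',\qquad\varepsilon=1-b_j/b_k,
$$
where $\mathcal D'$ is a mixture of tasks $j+1,\dots,k$. Change the laws of the $B$ samples from $\mathcal D^j$ to $\mathcal D^k$ one after another.

Given the environment, each change alters the mean of $h_m$ at the next iterate by exactly $\varepsilon$ times the mean of $h_m(X')-h_m(X)$. Here $X$ and $X'$ are updates of $\theta_u$ that share their Gaussian noise and all samples but one. That sample comes from $\mathcal D^j$ for $X$ and from $\mathcal D'$ for $X'$. By (6),
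$$
\|X\|,\|X'\|\le C\sqrt\psi,\qquad\|X-X'\|\le C\eta\sqrt\psi/B .
$$
Applying (11) to each of the $B$ changes gives
$$
\mathbb E|\nu_u(P_j-P_k)h_m|\le C\varepsilon\rho^m(\eta+Ba)\psi .
$$

*Step 3: summation.* Write $t=b_{k-1}+n$ and $u=b_{k-1}-1-i$. Then $t-1-u=n+i$. Since $b_{j(u)}\ge u+1$, we also have $\varepsilon\le(N_k+i)/b_k$. Moreover,
$$
\frac1{N_k}\sum_{n<N_k}\sum_{i\ge0}\rho^{n+i}\frac{N_k+i}{b_k}
\le\frac{\min(N_k,\tau)}{N_k}\cdot\frac{N_k\tau+\tau^2}{b_k}\le\frac{2\tau^2}{b_k}.
$$
Averaging (12) over task $k$ therefore yields
$$
\mathbb E|\delta^k_{\rm JTL}|\le C\big[(1+a)\tau+(\eta+Ba)\tau^2\big]\frac{\psi}{b_k}.
$$
If $D=0$, then $a=0$ and $\tau=1/(\eta\mu)$, so the bracket is at most $C/\eta$.

**Part (b).** Fix the environment. Let $\theta\sim Q_\infty^{\rm JTL}$ and $R=\|\theta-\theta_\star^k\|$. The stationary moment bound gives $R\le C(1+\sqrt{M_k})$. With (6) and (10), this proves the upper bound.

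For the lower bound, let $\theta^+$ be the next iterate, which has the same law as $\theta$. Then
$$
4R^2\ge\mathbb E|\theta^+-\theta|^2\ge\eta^2\,\mathbb E|\hat g(\theta)|^2\ge\frac{\eta^2}B\,\mathbb E|g(\theta,o)|^2\ge\frac{\eta^2}B\sum_jw_j^k\,\mathbb E|\nabla f_j(\theta)|^2 .
$$
By (6), $\mu|\theta_\star^j-\theta_\star^k|\le|\nabla f_j(\theta)|+D+\mu|\theta-\theta_\star^k|$. Taking the root mean square over $\theta$ and $j\sim w^k$ gives
$$
\mu\sqrt{M_k}\le(2\sqrt B/\eta+\mu)R+D .
$$
Hence $R^2\ge c_\eta M_k-C$. Finally, (6) and (10) give $\mathcal I^k\ge\frac\mu4R^2-C$.

**Part (c).** Fix the environment. Put $r=|\theta_\star^k|$ and $e_n=Q_n^{\rm ITL}f_k-Q_\infty^{\rm ITL}f_k$. Applying (11) to the environment that consists of this one task gives $|e_n|\le C_\eta\rho^n(1+r^2)$. Summing proves the upper bound.

By (10), we also have $e_n\ge-C$. The smaller of two positive numbers is at most their geometric mean, so $e_n\ge-C_\eta\rho^{n/2}(1+r)$. In addition, (6) gives $e_0\ge\frac\mu8r^2-C$. Therefore
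$$
N_k\delta^k_{\rm ITL}\ge\tfrac\mu8r^2-C_\eta(1+r)\ge\tfrac\mu{16}r^2-C_\eta .
$$

**Part (d).** Since $\alpha>0$, there is $\varepsilon>0$ such that $\|\theta_\star^j\|\le\frac12\|\theta_\star^k\|$ for all $j\le\varepsilon k$ and all large $k$. Hence
$$
4\psi(k)\ge\mathbb EM_k\ge\frac1k\sum_{j\le\varepsilon k}\big(\|\theta_\star^k\|-\|\theta_\star^j\|\big)^2\in\Omega(k^\alpha).
$$
The three rates now follow from (a)–(c). They imply $\mathbb E|\delta^k_{\rm JTL}|\le(A/k)\,\mathbb E\delta^k_{\rm ITL}$ for $k\ge k_0$, with $A$ and $k_0$ independent of $N$. Substituting in (2) completes the proof. ∎

### A.3 Proof of Proposition 4

Let $\bar\theta_k$ be the mean of the first $k$ solutions, and let $S_k=\frac1k\sum_{j\le k}(\theta_\star^j-\bar\theta_k)^{\otimes2}$. For $k\ge2$, the running-moment identities (Welford, 1962) read
$$
\bar\theta_k-\bar\theta_{k-1}=\frac{\theta_\star^k-\bar\theta_k}{k-1},\qquad
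kS_k-(k-1)S_{k-1}=\frac k{k-1}(\theta_\star^k-\bar\theta_k)^{\otimes2}. \tag{13}
$$

Here $q=1-\eta$. Given the environment, the JTL mean $m_t$ and variance $v_t$ evolve during task $k$ by
$$
m_{t+1}=qm_t+(1-q)\bar\theta_k,\qquad v_{t+1}=q^2v_t+(1-q^2)\bar v_k,\qquad\bar v_k=\frac{\eta S_k}{B(2-\eta)} .
$$
Set $\bar\theta_0=\bar v_0=0$. At $t=(k-1)N+n$, the lags $x_n=\bar\theta_k-m_t$ and $y_n=\bar v_k-v_t$ are
$$
x_n=\sum_{j\le k}q^{n+(k-j)N}(\bar\theta_j-\bar\theta_{j-1}),\qquad
y_n=\sum_{j\le k}q^{2n+2(k-j)N}(\bar v_j-\bar v_{j-1}).
$$
Expanding the loss gives the exact formula
$$
N\delta^k_{\rm JTL}=\sum_{n<N}\Big[x_n(\theta_\star^k-\bar\theta_k)+\tfrac12x_n^2-\tfrac12y_n\Big]. \tag{14}
$$

**Part (a).** We have $\theta_\star^k-\bar\theta_k\sim\sqrt{\omega_\alpha}\,k^{\alpha/2}$. By (13),
$$
\bar\theta_k-\bar\theta_{k-1}\sim\sqrt{\omega_\alpha}\,k^{\alpha/2-1},\qquad
S_k\sim\frac{\omega_\alpha k^\alpha}{1+\alpha},\qquad
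S_k-S_{k-1}\sim\frac{\alpha\omega_\alpha k^{\alpha-1}}{1+\alpha}.
$$
If $u_k$ is asymptotic to a nonzero multiple of a power of $k$ and $0<\zeta<1$, then $\sum_{j\le k}\zeta^{k-j}u_j\sim u_k/(1-\zeta)$. Hence
$$
\sum_nx_n\sim\frac{\sqrt{\omega_\alpha}\,k^{\alpha/2-1}}\eta,\qquad
\sum_nx_n^2=O(k^{\alpha-2}),\qquad
\sum_ny_n\sim\frac{\alpha\omega_\alpha k^{\alpha-1}}{(1+\alpha)B(2-\eta)^2}.
$$
Substituting in (14) proves (a).

**Part (b).** The lag $x_n$ is a linear form in the signs. Its coefficient on $\theta_\star^k$ is $q^n/k$, and its coefficients sum to $q^t$. Thus $\mathbb E[x_n(\theta_\star^k-\bar\theta_k)]=(q^n-q^t)/k$.

Since $|\bar\theta_j-\bar\theta_{j-1}|\le2/j$, we have $x_n^2=O(k^{-2})$. Since $\mathbb ES_j=1-1/j$, we have $\mathbb Ey_n=O(k^{-2})$. Summing in (14) proves (b). ∎

### A.4 Proofs of Theorems 5 and 6

In this section, $F_k=\sum_{j\le k}f_j$, and $\bar\theta_k$ denotes a minimizer of $F_k$, which exists by (6). Abbreviate $\psi=\psi(K)$. Summing (5) over tasks gives $\mu|\bar\theta_k|\le D+|\nabla F_k(0)|/k$. Hence $\|\bar\theta_k\|\le C\sqrt\psi$ for $k\le K$.

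**Proof of Theorem 5.**

*Step 1: the stationary law is close to the joint minimizer.* Let $\theta\sim Q_\infty^{\rm JTL}$ at task $k$. Put $R=\|\theta-\bar\theta_k\|$ and $G=\|g(\bar\theta_k,o)\|\le C\sqrt\psi$, where $o\sim\mathcal D^k$.

Square (8) with $z=\bar\theta_k$. Given $\theta$ and the environment, the sample gradients at $\bar\theta_k$ are independent and centered. The only surviving cross term is therefore
$$
\frac{2\eta^2}B\,\mathbb E\langle g(\theta,o)-g(\bar\theta_k,o),\,g(\bar\theta_k,o)\rangle\le\frac{2\eta^2LRG}B .
$$
Stationarity and (9) give
$$
\mu R^2\le\frac{D^2}\mu+\eta s^2d+\frac{\eta G^2}B+\frac{2\eta LRG}B .
$$
By Young's inequality, $R^2\le C(1+\eta\psi/B)$. Then (7) and (10) yield
$$
\mathbb E|\mathcal I^k-f_k(\bar\theta_k)|\le C\big(\sqrt\psi+\sqrt{\eta/B}\,\psi\big).
$$

For quadratic tasks, (5) forces every Hessian to be at least $\mu I$. Stationarity gives $Q_\infty^{\rm JTL}\nabla F_k=0$, so the stationary mean is $\bar\theta_k$. Jensen's inequality and (10) then give $\mathcal I^k\ge f_k(\bar\theta_k)-C$.

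*Step 2: summing along the joint minimizers.* For $k\ge2$, minimality gives
$$
f_k(\bar\theta_k)\le F_k(\bar\theta_k)-F_{k-1}(\bar\theta_{k-1})\le f_k(\bar\theta_{k-1}).
$$
Since $F_1(\bar\theta_1)=0$, it follows that
$$
0\le K\mathcal C_K-\sum_{k\le K}f_k(\bar\theta_k)\le\sum_{k=2}^K\big[f_k(\bar\theta_{k-1})-f_k(\bar\theta_k)\big].
$$
Now $\nabla F_{k-1}(\bar\theta_k)-\nabla F_{k-1}(\bar\theta_{k-1})=-\nabla f_k(\bar\theta_k)$. By (5),
$$
\mu|\bar\theta_k-\bar\theta_{k-1}|\le D+\frac{|\nabla f_k(\bar\theta_k)|}{k-1}.
$$
By (7), the $k$-th summand above has expectation at most $C(\sqrt\psi+\psi/k)$. Dividing by $K$ and combining with Step 1 proves the theorem. ∎

**Proof of Theorem 6.**

*Step 1: growth forces conflict.* By (6) and the reverse triangle inequality,
$$
\mathbb E\,\mathcal C_K\ge\frac\mu{2K}\sum_{j\le K}\big(\|\theta_\star^j\|-\|\bar\theta_K\|\big)^2-C\sqrt\psi .
$$
The average of these squares is at least the empirical variance of the numbers $\|\theta_\star^j\|$. That variance is asymptotic to
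$$
\kappa K^\alpha\Big(\frac1{\alpha+1}-\frac4{(\alpha+2)^2}\Big)=\omega_\alpha\Psi_K .
$$
Thus $\mathbb E\,\mathcal C_K\ge(\mu\omega_\alpha/2-o(1))\Psi_K$.

*Step 2: the cost of restarting.* Let $v=\theta-\theta_\star^k$. By (5), for $0\le t\le1$,
$$
\langle\nabla f_k(\theta_\star^k+tv),v\rangle\le\langle\nabla f_k(\theta),v\rangle+D|v|.
$$
Integrating over $t$ gives $\langle\nabla f_k(\theta),v\rangle\ge\gamma f_k(\theta)-D|v|$ with $\gamma=1$. For quadratic tasks, the same inequality holds with $\gamma=2$.

For the ITL iterates on task $k$, put $r_n=\|\theta_n-\theta_\star^k\|$. Expanding (1) and using (6),
$$
r_{n+1}^2\le r_n^2-2\gamma\eta\,\mathbb Ef_k(\theta_n)+2\eta Dr_n+C\eta^2(1+r_n^2).
$$
Lemma 8 gives $r_n\le q^nr_0+C$, so $\sum_{n<N}r_n^2\le2r_0^2/(\eta\mu)+CN$. Also $r_0^2\le\mathbb E|\theta_\star^k|^2+C\sqrt\psi$. Summing over $n$ yields
$$
\frac1N\sum_{n<N}\mathbb Ef_k(\theta_n)\le\frac{1+C\eta}{2\gamma\eta N}\,\mathbb E|\theta_\star^k|^2+C_\eta\sqrt\psi .
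$$
The left side is at least $\mathbb E\delta^k_{\rm ITL}$.

*Step 3: conclusion.* Average (2) over $k\le K$. Bound the ITL term by Step 2, the Instability by Theorem 5 and Step 1, and the JTL term by Theorem 3(a). We have $\frac1K\sum_{k\le K}\mathbb E|\theta_\star^k|^2\sim\Psi_K$ and $\psi\sim(1+\alpha)\Psi_K$. The terms of order $\sqrt\psi$ and $\psi\log(eK)/K$ are $o(\Psi_K)$, uniformly in $N$. Both bounds follow, and (3) is the condition that the quadratic bound has a negative limit. ∎

### A.5 Proof of Theorem 7

Let $H_B$ be the batch average of $\hat H$, so that $\mathcal T(X)=\mathbb E[(I-\eta H_B)X(I-\eta H_B)]$. Letting $|\theta-\theta'|\to\infty$ in Assumption 2 shows that $\operatorname{Tr}\mathcal T(X)\le q^2\operatorname{Tr}X$ for $X\succeq0$. Hence $\mathcal T^n\to0$ geometrically on symmetric matrices, and $\mathrm{Id}-\mathcal T$ is invertible there. Put $W=\eta^2(\mathbb E\xi^{\otimes2}/B+s^2I)$.

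**ITL agent.** The matrices $X_n=\mathbb E(\theta_n-\theta_\star^k)^{\otimes2}$ satisfy $X_{n+1}=\mathcal TX_n+W$ and $X_0=k^\alpha(\Sigma+o(1))$. Uniformly in $N$, the expected average excess loss is therefore
$$
\frac{k^\alpha}2\Big(\frac1N\sum_{n<N}\operatorname{Tr}(H\mathcal T^n\Sigma)+o(1)\Big).
$$

**JTL agent.** Fix the environment. The stationary mean is the arithmetic mean $\bar\theta_k$. In the update
$$
\theta^+-\bar\theta_k=(I-\eta H_B)(\theta-\bar\theta_k)-\eta\hat g(\bar\theta_k)+\eta sZ,
$$
the vector $\theta-\bar\theta_k$ is centered and independent of the batch, so the cross terms vanish. With $S_k$ as in Section A.3, the stationary covariance $Y$ solves
$$
Y=\mathcal TY+\frac{\eta^2}B\mathcal M(S_k)+W .
$$
The stationary excess loss is $\frac12\operatorname{Tr}\big(H[(\theta_\star^k-\bar\theta_k)^{\otimes2}+Y]\big)$.

Summing (13) gives $k^{-\alpha}\,\mathbb ES_k\to\Lambda/(\alpha+1)$. By Theorem 3(a), the expected average loss over the task differs from the expected stationary loss by $O(k^{\alpha-1}/N)$. Subtracting the JTL loss from the ITL loss gives the limit $\Xi(N)$.

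**Case (a).** Use the identities
$$
S_k=\frac1{2k^2}\sum_{i,j\le k}(\theta_\star^i-\theta_\star^j)^{\otimes2},\qquad
(\theta_\star^k-\bar\theta_k)^{\otimes2}=\frac1k\sum_{j\le k}(\theta_\star^k-\theta_\star^j)^{\otimes2}-S_k .
$$
Taking expectations and passing to Riemann sums gives
$$
\Lambda=\Big(\frac1{\alpha+1}-\frac1{(\alpha+1)(\alpha+2)}\Big)\Sigma=\frac\Sigma{\alpha+2}.
$$

**Case (b).** The deterministic part of $\theta_\star^k-\bar\theta_k$ equals $(\sqrt{p\,\omega_\alpha}+o(1))k^{\alpha/2}v$. The centered part has covariance $(1-p)(k^\alpha+O(k^{\alpha-1}))v^{\otimes2}$. Adding the two contributions gives the stated $\Lambda$. ∎
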